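\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^{\top}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\gp}{\textsc{gp}}
\newcommand{\vect}[1]{\operatorname{vec}(#1)}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{A Reflection Argument for High-Dimensional\\
Gaussian Process Inference with Derivatives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conditioning a Gaussian process on $N$ gradients in $D$ dimensions means solving a linear system with $ND$ unknowns.
De Roos, Gessner and Hennig showed that $\Oh(N^2D+N^6)$ operations suffice if the kernel is a sufficiently smooth function of a dot product or of a squared distance, with diagonal scaling.
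Their proof decomposes the Gram matrix and applies Woodbury's lemma.
We give a proof that needs neither step.
After rescaling, one reflection shows that the system can be solved inside the span of the inputs and the observed gradients, where it is \emph{the same system in dimension at most $2N$}.
The term $N^6$ is then just the cost of the na\"ive algorithm in that dimension.
The argument covers both kernel classes at once and allows singular Gram matrices.
We also prove the accompanying results on matrix-vector products and on the quadratic kernel.
As a by-product, for the same kernels and in exact arithmetic, every solvable system can be solved in $\Oh(N^2D+N^5)$ operations and $\Oh(N^2+ND)$ memory.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A differentiable Gaussian process (\gp) and its gradient are jointly Gaussian, so gradients can be used as observations \citep[Ch.~9.4]{rw}.
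Each of them adds $D$ rows to the Gram matrix, and dense elimination for $N$ gradients takes $\Oh(N^3D^3)$ operations.
\citet{deroos} reduced this to $\Oh(N^2D+N^6)$ for dot product kernels and for stationary kernels that depend on a scaled distance.
They write the Gram matrix as a Kronecker product plus a term of rank at most $N^2$, with a separate derivation for each class.
They then invert the sum with Woodbury's lemma and apply the factors through Kronecker and shuffle identities.

In this work we obtain the bound from a simpler fact: \emph{the data are $2N$ vectors, and the kernel has no preferred direction}.
We express these vectors in an orthonormal basis of their span, run the na\"ive algorithm there, and map the answer back.
The na\"ive cost with $2N$ in place of $D$ is $\Oh(N^3(2N)^3)=\Oh(N^6)$, and the change of basis costs $\Oh(N^2D)$.

\paragraph{Contributions}
For the kernels of Definition~\ref{def:kernels}, with diagonal scaling and in exact arithmetic, we show the following.
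\begin{itemize}
\item The $\Oh(N^2D+N^6)$ bound follows from one invariance identity, used twice (Lemma~\ref{lem:reduce}).
The reduction needs no decomposition of the Gram matrix, no inversion lemma, no distinction between the kernel classes and no invertibility assumption.
\item The remaining parts of the result of \citet{deroos} take a few lines each.
They are the Kronecker plus low-rank form, the matrix-free product, and the $\Oh(N^2D+N^3)$ bound for the quadratic kernel.
Here we only condense known computations.
\item Conjugate gradients on the reduced system solves any solvable instance in $\Oh(N^2D+N^5)$ operations and $\Oh(N^2+ND)$ memory (Corollary~\ref{cor:cg}).
\end{itemize}

\section{Theory}
\label{sec:theory}

We fix the setting and state the theorem, then prove the reduction and count operations.

\subsection{Gaussian Processes}

\begin{definition}
\label{def:kernels}
Let $\Lambda\in\R^{D\times D}$ be symmetric positive definite and $c\in\R^D$.
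We consider covariance functions $k(x,y)=\varphi(r(x,y))$ with
\begin{align*}
r(x,y)&=(x-c)\T\Lambda(y-c) &&\text{(dot product kernels)},\\
r(x,y)&=(x-y)\T\Lambda(x-y) &&\text{(stationary kernels)},
\end{align*}
where $\varphi$ is $C^2$.
For stationary kernels we set $c=0$, and it suffices that $\varphi$ is $C^1$ on $[0,\infty)$ and $C^2$ on $(0,\infty)$.
\end{definition}

The weaker condition admits, e.g., the Mat\'ern kernel with $\nu=3/2$.
For $f\sim\mathcal{GP}(\mu,k)$, the covariance of $\nabla f(x)$ and $\nabla f(y)$ is the matrix $B(x,y)=\nabla_x\nabla_y\T k(x,y)$.
To evaluate it, put $u(x,y)=\nabla_x r(x,y)$.
This is $\Lambda(y-c)$ for dot product kernels and $2\Lambda(x-y)$ for stationary ones.
Its Jacobian in $y$ is $\gamma\Lambda$, with $\gamma=1$ and $\gamma=-2$ respectively.
Since $r$ is symmetric, $\nabla_y r(x,y)=u(y,x)$, and differentiating $\nabla_xk=\varphi'(r)\,u$ gives
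\begin{equation}
B(x,y)=\gamma\varphi'(r)\,\Lambda+\varphi''(r)\,u(x,y)\,u(y,x)\T .
\label{eq:block}
\end{equation}
For a stationary kernel at $x=y$ we have $u=0$, so continuity of $\varphi'$ gives the same formula with $\varphi''(0)$ read as $0$.

\paragraph{Notation}
The inputs $x_1,\dots,x_N$ are the columns of $X\in\R^{D\times N}$, and $\tilde X$ has columns $x_a-c$.
The observed gradients, less their prior means, are the columns of $G\in\R^{D\times N}$.
The Gram matrix $\nabla K\nabla'$ has the $N\times N$ array of blocks $B(x_a,x_b)$.
We write its action on $V=[v_1,\dots,v_N]$ as $\Gamma_X(V)$, the matrix whose $a$-th column is $\sum_b B(x_a,x_b)v_b$.
Inference amounts to solving
\begin{equation}
\Gamma_X(Z)=G,\qquad\text{i.e.,}\qquad (\nabla K\nabla')\vect{Z}=\vect{G}.
\label{eq:system}
\end{equation}
Indeed, the posterior mean is $\mu+\sum_b z_b\T\nabla_yk(\cdot,x_b)$, and the posterior covariance of two scalar linear functionals of $f$ takes one more solve.
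The \emph{na\"ive algorithm} fills in the Gram matrix from Eq.~\eqref{eq:block} and runs Gaussian elimination with complete pivoting.
In $\Oh(N^3D^3)$ operations it finds a solution or shows that there is none.

We count exact operations on real numbers, including square roots and evaluations of $\varphi'$ and $\varphi''$.
The following is the result of \citet{deroos}, stated here without their invertibility assumptions.

\begin{theorem}
\label{thm:main}
Let $k$ be as in Definition~\ref{def:kernels}, with $\Lambda$ diagonal.
\begin{enumerate}
\item[(i)] In $\Oh(N^2D+N^6)$ operations one can solve Eq.~\eqref{eq:system} or show that it has no solution.
Each further right-hand side for the same $X$ costs $\Oh(N^2D+N^4)$.
\item[(ii)] $\nabla K\nabla'=\gamma K'\otimes\Lambda+UCU\T$, where $K'_{ab}=\varphi'(r(x_a,x_b))$, $U\in\R^{DN\times N^2}$, and $C$ is a diagonal matrix times a permutation.
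A product with $\nabla K\nabla'$ takes $\Oh(N^2D)$ operations and $\Oh(N^2+ND)$ memory.
\item[(iii)] For the dot product kernel with $\varphi(r)=r^2/2$, Eq.~\eqref{eq:system} is solvable if and only if $G=H\tilde X$ for a symmetric $H$.
A solution then takes $\Oh(N^2D+N^3)$ operations.
\end{enumerate}
For non-diagonal $\Lambda$, add the storage of $\Lambda$ and $\Oh(N)$ products of $\Lambda$ or $\Lambda^{-1}$ with a vector for each solve or multiplication.
\end{theorem}

The theorem holds for all $N$ and $D$. Part~(i) is of interest when $N<D$.

\subsection{Exploiting Kernel Symmetry}
\label{sec:symmetry}

Let $\Lambda=I$ and $c=0$ for now; the general case is a change of variables.
The formula for $k$ then makes sense in every dimension.
We use the symbols $k$, $B$ and $\Gamma$ in whichever dimension their arguments lie.

\begin{lemma}
\label{lem:reduce}
Let $Q\in\R^{D\times m}$ have orthonormal columns, and let $X=Q\hat X$.
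Then for all $\hat V\in\R^{m\times N}$ and $V\in\R^{D\times N}$,
\[
\Gamma_X(Q\hat V)=Q\,\Gamma_{\hat X}(\hat V),
\qquad
Q\T\Gamma_X(V)=\Gamma_{\hat X}(Q\T V).
\]
\end{lemma}

\begin{proof}
A matrix $A$ with orthonormal columns preserves dot products and distances, so $k(Ax,Ay)=k(x,y)$.
Differentiating once in each argument gives
\begin{equation}
A\T B(Ax,Ay)\,A=B(x,y).
\label{eq:invariance}
\end{equation}
Fix $a,b$ and write $B=B(x_a,x_b)$ and $\hat B=B(\hat x_a,\hat x_b)$.
Taking $A=Q$ gives $Q\T BQ=\hat B$.
Taking for $A$ the reflection $R=2QQ\T-I$, which fixes $x_a$ and $x_b$, gives $RBR=B$.
Thus $B$ commutes with $R$, hence with $QQ\T$, and
\[
BQ=QQ\T BQ=Q\hat B,
\qquad
Q\T B=Q\T BQQ\T=\hat BQ\T .
\]
Apply these to the $b$-th columns of $\hat V$ and $V$, and sum over $b$.
\end{proof}

\subsection{Implementation}
\label{sec:implementation}

\paragraph{Low-Data Regime}
The lemma allows any subspace that contains the inputs.
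We choose one that contains the observations as well.

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Gram--Schmidt on the columns of $[X,G]$, skipping dependent ones, gives
\[
X=Q\hat X,\qquad G=Q\hat G,
\]
where $Q$ has $m\le 2N$ orthonormal columns.
By Lemma~\ref{lem:reduce}, if $\hat Z$ solves
\begin{equation}
\Gamma_{\hat X}(\hat Z)=\hat G,
\label{eq:small}
\end{equation}
then $Q\hat Z$ solves Eq.~\eqref{eq:system}, and if $Z$ solves Eq.~\eqref{eq:system}, then $Q\T Z$ solves Eq.~\eqref{eq:small}.
So it suffices to run the na\"ive algorithm on Eq.~\eqref{eq:small}, which costs $\Oh(N^3m^3)=\Oh(N^6)$.
Gram--Schmidt and the product $Q\hat Z$ cost $\Oh(N^2D)$.

\emph{Further right-hand sides.}
If necessary, continue Gram--Schmidt on the first $\min(2N,D)$ coordinate vectors until $m=\min(2N,D)$.
The columns of $X$ are processed first and all later basis vectors are orthogonal to them, so $\hat X$ does not depend on $G$.
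The triangular factors of the small Gram matrix can therefore be kept.
A new $G$ needs only a new basis and triangular solves, at cost $\Oh(N^2D+N^4)$.

\emph{General $\Lambda$ and $c$.}
Write $\Lambda=LL\T$.
The substitution $x\mapsto L\T(x-c)$ turns $k$ into the kernel with $\Lambda=I$ and $c=0$.
If $B_0$ denotes the corresponding block of that kernel, then $B=LB_0L\T$.
Hence Eq.~\eqref{eq:system} is the case just treated, with inputs $L\T\tilde X$, observations $L^{-1}G=L\T\Lambda^{-1}G$ and unknown $L\T Z$.
The factor $L$ need not be computed.
Gram--Schmidt on $[\tilde X,\Lambda^{-1}G]$ in the inner product $x\T\Lambda y$ uses $\Oh(N)$ products with $\Lambda$ and yields a basis $W$.
Then $Q=L\T W$ is orthonormal, and $L\T Z=Q\hat Z$ reads $Z=W\hat Z$.
This is Alg.~\ref{alg:reduce}.
\end{proof}

\begin{algorithm}[t]
\caption{Gradient inference in the span of the data}
\label{alg:reduce}
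\begin{algorithmic}
\STATE \textbf{Input:} $\tilde X,G\in\R^{D\times N}$, scaling $\Lambda$, profile $\varphi$
\STATE $W\gets$ Gram--Schmidt basis of $[\tilde X,\Lambda^{-1}G]$ with $W\T\Lambda W=I$
\STATE $\hat X\gets W\T\Lambda\tilde X$, \quad $\hat G\gets W\T G$
\STATE Solve $\Gamma_{\hat X}(\hat Z)=\hat G$ for the unscaled kernel \hfill\COMMENT{dimension at most $2N$}
\STATE \textbf{Return:} $Z=W\hat Z$
\end{algorithmic}
\end{algorithm}

\paragraph{General Improvements}
The second part of the theorem is a direct reading of Eq.~\eqref{eq:block}.

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Put $u_{ab}=u(x_a,x_b)$ and $K''_{ab}=\varphi''(r(x_a,x_b))$, and let $e_a$ be the coordinate vectors of $\R^N$.
Equation~\eqref{eq:block} says that
\[
\nabla K\nabla'=\gamma K'\otimes\Lambda+\sum_{a,b}K''_{ab}\,(e_a\otimes u_{ab})(e_b\otimes u_{ba})\T .
\]
The sum is $UCU\T$, where column $(a,b)$ of $U$ is $e_a\otimes u_{ab}$ and the only nonzero entries of $C$ are among $C_{(a,b),(b,a)}=K''_{ab}$.
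Likewise, the $a$-th column of $\Gamma_X(V)$ is
\begin{equation}
\sum_b\Big(\gamma K'_{ab}\,\Lambda v_b+K''_{ab}\,(u_{ba}\T v_b)\,u_{ab}\Big).
\label{eq:mvp}
\end{equation}
Store $\Lambda\tilde X$, $\Lambda V$, $K'$ and $K''$.
Each $u_{ab}$ is a column of $\Lambda\tilde X$ or twice a difference of two columns.
So each of the $N^2$ terms costs $\Oh(D)$, as does each entry of $K'$ and $K''$.
\end{proof}

Since Eq.~\eqref{eq:small} is itself a gradient system, this product applies to it too.

\begin{corollary}
\label{cor:cg}
In the setting of Theorem~\ref{thm:main}, with $\Lambda$ diagonal and in exact arithmetic, a solvable system~\eqref{eq:system} can be solved in $\Oh(N^2D+N^5)$ operations and $\Oh(N^2+ND)$ memory.
\end{corollary}

\begin{proof}
Conjugate gradients solves a positive definite system of order $n$ exactly in at most $n$ steps.
Each step uses one matrix-vector product and $\Oh(n)$ further operations, and only $\Oh(n)$ numbers are kept \citep{hs}.
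The same holds for a solvable positive semidefinite system started at zero, because the iterates stay in the range of the matrix, where it is definite.
The matrix of Eq.~\eqref{eq:small} is a covariance matrix of order $n=Nm\le2N^2$.
By part~(ii), a product with it takes $\Oh(N^2m)=\Oh(N^3)$ operations and $\Oh(N^2)$ memory.
Using this solver in Alg.~\ref{alg:reduce} gives the claim.
\end{proof}

\section{Related Work}
\label{sec:related}

Theorem~\ref{thm:main} is due to \citet{deroos}.
Their Woodbury solver requires $K'$, $C$ and an inner matrix of order $N^2$ to be invertible.
\citet{ament} worked block by block and extended the fast product to many composite kernels.
Our proof of part~(ii) follows these two papers.

The closest reduction is that of \citet{tera}.
For stationary kernels they show that the conditional law of one target function value depends on $N$ gradients only through $N^2$ directional derivatives, taken along the differences between the inputs and the target.
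From explicit formulas for the reduced covariance blocks they obtain a cost of $\Oh(N^2D+N^6)$ per target.
A later variant costs $\Oh(N^2D+N^3)$ but is approximate in general \citep{lite}.
These methods compute a scalar prediction rather than the solution $Z$.
To recover $Z$ by splitting along the span of the inputs, one must also identify the Gram matrix on the orthogonal complement and solve a second system there.
Putting $G$ into the span removes this step.
The right-hand side vanishes on the complement, so we never need to know how the Gram matrix acts on it.

The ingredients of our argument have precedents.
\citet{benning} condition isotropic Gaussian functions in coordinates adapted to the span of an optimizer's iterates and gradients, and compute the limit $D\to\infty$ of $N$ steps in $\Oh(N^6)$ operations.
Restricting to a span of gradients is also the basis of reduced-Hessian quasi-Newton methods \citep{gill}, and \citet{eriksson} project onto dominant gradient directions as an approximation.
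That orthogonal invariance confines a solution to the span of the data is a known route to representer theorems \citep{warmuth}.
What we add is the use of this principle to turn Eq.~\eqref{eq:system}, for arbitrary $X$ and $G$, into a smaller instance of itself.
We have not seen this proof, or Corollary~\ref{cor:cg}, in the literature.

\section{Applications}
\label{sec:applications}

The optimization and sampling methods of \citet{deroos} use the Gram matrix through solutions of Eq.~\eqref{eq:system}, so Alg.~\ref{alg:reduce} can serve as their solver.
It remains to treat their special case.

\subsection{Probabilistic Linear Algebra}

Gradients of a quadratic function with Hessian $H$, less the prior mean $\nabla f(c)$, have the form $G=H\tilde X$.
If the roles of inputs and gradients are exchanged, the same holds with $H^{-1}$, provided $H$ is invertible.
For such data and the quadratic kernel there is a closed-form solution.
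The formula below is that of \citet{deroos}, with a pseudoinverse to allow dependent inputs.

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
Let $S=\tilde X\T\Lambda\tilde X$.
Here $K'=S$ and all $K''_{ab}=1$, so Eq.~\eqref{eq:mvp} becomes
\[
\Gamma_X(Z)=\Lambda ZS+\Lambda\tilde XZ\T\Lambda\tilde X
=\Lambda(Z\tilde X\T+\tilde XZ\T)\Lambda\,\tilde X .
\]
Hence solvability forces $G=H\tilde X$ with $H$ symmetric.
Conversely, for such $G$ the matrix $T=\tilde X\T G$ is symmetric.
Since $\ker S=\ker\tilde X$, we have $GS^+S=G$ and therefore $TS^+S=T=SS^+T$.
Put
\[
Z=\big(\Lambda^{-1}G-\tfrac12\tilde XS^+T\big)S^+ .
\]
Then $\Lambda ZS=G-\tfrac12\Lambda\tilde XS^+T$ and $Z\T\Lambda\tilde X=\tfrac12S^+T$, so $\Gamma_X(Z)=G$.
The matrix products cost $\Oh(N^2D+N^3)$.
A pivoted Cholesky factorization $S=FF\T$, with $F$ of full column rank, gives $S^+=F(F\T F)^{-2}F\T$ in $\Oh(N^3)$.
\end{proof}

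\section{Discussion and Future Work}
\label{sec:discussion}

The linear dependence on $D$ comes from the symmetry of the kernel.
Lemma~\ref{lem:reduce} uses only Eq.~\eqref{eq:invariance}, so it holds for any kernel that depends on $x\T x$, $x\T y$ and $y\T y$ alone and has a mixed derivative $B$.
It also holds after adding $\sigma^2V$ to $\Gamma_X(V)$, which models independent gradient noise that is isotropic in the scaled coordinates.
It does not cover general anisotropic noise.

The shorter proof has a price in the constant.
The reduced system has up to $2N^2$ unknowns, against $N^2$ for the inner system of Woodbury's lemma, so elimination can take up to eight times as many operations.
All our bounds concern exact arithmetic.
In particular, Corollary~\ref{cor:cg} relies on finite termination of conjugate gradients, which rounding destroys, and we make no claim about numerical performance.
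A stability analysis of Alg.~\ref{alg:reduce} is left for future work.
We also do not know whether the $\Oh(N^2D+N^3)$ bound extends from the quadratic kernel to the squared exponential one.

\end{document}
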